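# Random Matrix Statistics of Laplacian Eigenmaps on Anosov Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each fixed eigenvalue of the graph Laplacian of a random point cloud approximates an eigenvalue of the underlying manifold. We study the fine structure of the rest of the spectrum. Let $n$ points be sampled uniformly from a closed connected oriented surface in $\mathbb R^N$ with Anosov geodesic flow, for instance a negatively curved one. Let the Gaussian kernel parameter satisfy $n^{-2/3+c}\le t\le n^{-1/2-c}$ for some $c>0$, and fix $0<z<1$. We prove that, among the eigenvalues below $z/t$, the joint empirical distribution of ratios of consecutive gaps converges in probability to that of the Gaussian Orthogonal Ensemble. Nothing is assumed about the multiplicities or spacings of the Laplace-Beltrami eigenvalues.

## 1 Introduction

Laplacian Eigenmaps replaces an unknown manifold by a matrix built from a random sample. Belkin and Niyogi [4] proved that each fixed eigenvalue and eigenvector of this matrix converges to its Laplace-Beltrami counterpart. They worked with the spectrum below $1/(2t)$, where $t$ is the kernel parameter, and they pointed out that their theorem can be read as a statement about random matrices.

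On a surface, that part of the spectrum contains on the order of $1/t$ eigenvalues, with a mean gap of order one. A theorem about a fixed index says nothing about almost all of them. This leaves two questions. Do the gaps between these eigenvalues reflect the manifold or the sampling? And which kind of random matrix is the graph Laplacian?

We answer both for Anosov surfaces, with $t$ between $n^{-2/3}$ and $n^{-1/2}$ and polynomially separated from both ends. The gap ratios then follow the Gaussian Orthogonal Ensemble (GOE), so their limiting distribution carries no information about the surface. This holds even for surfaces with many multiple eigenvalues, and for arithmetic surfaces, whose own spectra are not expected to follow the GOE.

The main obstacle is that the $n\times n$ matrix depends on only $2n$ random numbers. We show that in a narrow spectral window these numbers still perturb the matrix in every direction. The reason is that products of eigenfunctions of an Anosov surface with nearly equal frequencies are uniformly linearly independent.

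### 1.1 Prior and Related Work

Rates for the theorem of [4] were obtained in [10, 19, 20, 31], among other papers. Fluctuations of a fixed eigenvalue are studied in [2, 23]. Divol [12] treats eigenvalues up to order $1/t$ under a relative gap condition. On a surface his bound corresponds to an error of order $t^{-1}(nt)^{-1/2}$ at the top of this range, which for our $t$ is far larger than the mean gap.

Matrices whose entries are functions of the distances between random points are called Euclidean random matrices [26]. Limiting spectral measures are known in several regimes [6], and GOE statistics have been observed numerically for random geometric graphs [11]. Universality of local statistics has been proved for other structured models, including random regular graphs [3] and band matrices [32]. We know of no earlier proof for a Euclidean random matrix in fixed dimension.

For the Laplace-Beltrami operator of a generic chaotic surface, GOE statistics are the conjecture of Bohigas, Giannoni and Schmit [5]. Rudnick [27] obtained the GOE variance of smooth linear statistics for random surfaces of large genus. Our surface is fixed, and we make no claim about its own spectrum.

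Deriving universality from a Gaussian component goes back to Johansson [21] and to Erdős, Schlein and Yau [15]. Landon and Yau [22] allow a deterministic part whose density of states is regular. No such regularity is known here, so we give an argument for an arbitrary deterministic part. It uses the coupling of Dyson dynamics from [7], the monotonicity of gaps exploited by Tsai [30], and Liggett's idea [24] that discrepancies of opposite signs annihilate.

The comparison with the heat operator is taken from [4]. The main geometric input is the control theorem of Dyatlov, Jin and Nonnenmacher [14]. Our upper bound for products follows the method of [9].

## 2 Main Result

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected, oriented surface without boundary. Scale it so that its area measure $\mu$ has mass one. Let $\Delta\ge0$ be its Laplace-Beltrami operator, and put
$$G_t(x,y)=(4\pi t)^{-1}e^{-|x-y|^2/4t}.$$
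For a configuration $x=(x_1,\dots,x_n)$, the graph Laplacian of [4] is
$$(\mathbf L(x)f)_i=\frac1{tn}\sum_jG_t(x_i,x_j)(f_i-f_j).$$
When the $x_i$ are independent with law $\mu$, we write $\hat\lambda_1\le\dots\le\hat\lambda_n$ for its eigenvalues and $g_a=\hat\lambda_{a+1}-\hat\lambda_a$ for its gaps.

A GOE matrix $\mathbf Z$ of size $m$ is a real symmetric matrix with density proportional to $e^{-\operatorname{tr}\mathbf Z^2/4}$. Take $p+1$ consecutive gaps starting at an index $a\in[m/4,3m/4]$, and divide them by the mean spacing that the semicircle law predicts there. As $m\to\infty$ they converge in law, uniformly in $a$, to positive random variables $(\mathfrak g_0,\dots,\mathfrak g_p)$. See [25], and [16] for the independence of the index.

**Theorem 2.1** *Suppose that the geodesic flow of $\mathcal M$ is Anosov, and that $t=t_n$ satisfies*
$$n^{-2/3+c_*}\le t\le n^{-1/2-c_*}$$
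*for some $c_*>0$. Fix $0\le z_0<z_1<1$ and let $\mathcal I_n=\{a: z_0\le t\hat\lambda_a\le z_1\}$. Then for every $p\ge1$ and every bounded continuous $F:(0,\infty)^p\to\mathbb R$,*
$$\frac1{|\mathcal I_n|}\sum_{a\in\mathcal I_n}F\Big(\frac{g_{a+1}}{g_a},\dots,\frac{g_{a+p}}{g_a}\Big)\ \longrightarrow\ \bar F:=\mathbb E\,F\Big(\frac{\mathfrak g_1}{\mathfrak g_0},\dots,\frac{\mathfrak g_p}{\mathfrak g_0}\Big)$$
*in probability. Terms involving a vanishing gap are counted as zero.*

**Note 1:** Negative curvature implies the Anosov property, and the isometric embedding is arbitrary. There are also Anosov surfaces in $\mathbb R^3$ [13].

**Note 2:** Ratios of gaps do not depend on the local density of eigenvalues. This matters because nearly degenerate clusters of polynomial size have not been ruled out in the spectrum of $\Delta$.

## 3 Structure of the proof

**Notation.** Put
$$\omega=t^{-1/2},\qquad \varepsilon=\omega/\sqrt n,\qquad\sigma=\omega^2/\sqrt n .$$
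Fix $\kappa>0$, smaller than an absolute constant and so small that
$$\omega^{10\kappa}\le\sigma\le\omega^{1/2-10\kappa}.\tag{1}$$
This is where the hypothesis on $t$ enters.

1. $X\lesssim Y$ means $X\le C(\log n)^CY$. The weaker relation $X\prec Y$ means $X\le C\omega^{C_0\kappa}Y$ with $C_0$ absolute.
2. A quantity is *negligible* if it is $O(n^{-D})$ for all $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
3. Norms without a subscript are $L^2$ norms or the corresponding operator norms. We use the same letter for an orthogonal projection and its range.
4. The *frequency* of an eigenfunction of $\Delta$ is the square root of its eigenvalue. The projection onto frequencies in $[l,l+1)$ is $\Pi_l$.
5. For a function $b$ on $\mathcal M\times\mathcal M$, we write $(\operatorname{diag}b)(x)=b(x,x)$.

We assume $z_0>0$ until the end of Section 7. Set
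$$R=\omega^{1-\kappa},\qquad d=\omega^{0.51},\qquad d_1=\omega^{0.52}.$$
A *grid energy* is a number $E\in d\mathbb Z\cap[z_0/t,z_1/t]$.

**Part 1.** The first part is deterministic. Fix $\chi\in C_c^\infty((1.3,1.5))$ with $0\le\chi\le1$ and $\chi=1$ near $\sqrt2$.

**Theorem 3.1** *Let $\mathcal M$ be Anosov and $c_0>0$. Let $\mathcal E$ be spanned by the eigenfunctions with frequency within $h^{c_0}$ of $1/h$. There is $c>0$ such that, for all small $h$ and all symmetric $b\in\mathcal E\otimes\mathcal E$,*
$$\|\chi(h\sqrt\Delta)\operatorname{diag}b\|\ge c\|b\|.$$

**Part 2.** We use this to find a GOE component of prescribed strength $\tau$ in each window of the graph Laplacian.

**Theorem 3.2** *Under the hypotheses of Theorem 2.1, let $\omega^{-10}\le\tau\le\omega^\kappa$. The sample can be constructed together with a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable symmetric $n\times n$ matrix $\mathbf A$ so that the following holds off an $\mathcal F$-measurable event of negligible probability.*

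*The matrix $\mathbf A$ has at most $C\omega^2$ eigenvalues below $(1+z_1)/(2t)$. For each grid energy $E$, the projection $\mathbf P=1(|\mathbf A-E|\le R)$ has rank $\prec\omega$, and there is a symmetric operator $\mathbf X_E$ on $\mathbf P$ with the properties below. Its eigenvalues are labelled increasingly by the indices $a$ with $|\lambda_a(\mathbf A)-E|\le R$.*

*(a) Given $\mathcal F$, it is distributed as $\mathbf X'+\tau\mathbf Z$, where $\mathbf Z$ is a GOE matrix independent of $\mathbf X'$. Moreover $\|\mathbf X_E-\mathbf{PAP}\|\prec\omega^{1/2}$, both w.o.p. and in conditional expectation.*

*(b) W.o.p., if one of $\hat\lambda_a$ and $\lambda_a(\mathbf X_E)$ is within $\omega^{0.6}$ of $E$, then both are defined and $|\hat\lambda_a-\lambda_a(\mathbf X_E)|\prec\tau^2$.*

*(c) Let $m_1$ be the number of eigenvalues of $\mathbf A$ within $d_1$ of $E$. If $m_1\le\omega^{3/4}$, the conditional expected number of $a$ with*
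$$|\hat\lambda_a-E|\le2d,\qquad|\hat\lambda_a-\lambda_a(\mathbf X_E)|>\tau^2\omega^{-0.005}$$
*is $\prec m_1\omega^{-0.015}$, up to a negligible term.*

**Part 3.** The last part concerns any matrix with a GOE component. Fix a tolerance $\delta_0>0$ and a bounded $F$ that is Lipschitz in the logarithms of its arguments.

The *block* of length $K$ at index $a$ is the vector $g$ of $K$ consecutive gaps starting at $a$. Its *spacing* is $\|g\|_1/K$. Let $F_K(g)$ be the average of $F$, evaluated on gap ratios, over the $K-p$ positions in the block. Call $g$ *$\delta$-good* if
$$|F_K(g^*)-\bar F|\le\delta_0\quad\text{for all }g^*\in[0,\infty)^K\text{ with }\|g^*-g\|_1\le\delta\|g\|_1 .$$

**Theorem 3.3** *There are $\delta,C>0$, depending only on $F$ and $\delta_0$, with the following property. Let $\mathbf X'$ be any symmetric $m\times m$ matrix, $I$ an interval of indices, $K\ge C$ and $s,\tau>0$. Count the $a$ with $a,a+K\in I$ whose block in the spectrum of $\mathbf X'+\tau\mathbf Z$ has spacing in $[s/2,4s]$ and is not $\delta$-good. The expected count is at most*
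$$C\left(\frac{K^2s}{\tau^2}\Big(\operatorname*{osc}_{a\in I}\lambda_a(\mathbf X')+\tau\sqrt m\Big)+\frac{|I|}K+K^3\right).\tag{2}$$
*In addition, every gap $g$ of $\mathbf X'+\tau\mathbf Z$ satisfies $\mathbb E(1/g)\le Cm^{3/2}/\tau$.*

These three theorems are proved in Sections 4, 5 and 6. Section 7 combines them, choosing $\tau$ according to the local spacing.

## 4 Products of Eigenfunctions

We use standard semiclassical calculus [33]. A *cutoff* is an operator $\operatorname{Op}_h(a)$ with a smooth compactly supported symbol. We abbreviate $\chi(h\sqrt\Delta)$ to $\boldsymbol\chi$.

The Anosov hypothesis enters only through the following result of [14]. If the symbol of a cutoff $\mathbf O$ does not vanish identically on the unit cosphere bundle, then for small $h$
$$\|f\|\le C\|\mathbf Of\|+C\,\frac{\log(1/h)}h\,\|(h^2\Delta-1)f\|.\tag{3}$$

### 4.1 An upper bound

**Lemma 4.1** *If $|hl-1|\le\frac1{100}$ and $|hl'-1|\le\frac1{100}$, then $\|\boldsymbol\chi\operatorname{diag}(\Pi_l\otimes\Pi_{l'})b\|\le C\|b\|$.*

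PROOF: Take $r_0$ small. Choose a Schwartz function $\rho$ with $\hat\rho$ supported in $(r_0,2r_0)$ and $|\rho|\ge\frac12$ on $[0,1]$. Then $\Pi_l$ is $\rho(\sqrt\Delta-l)$ times an operator of norm at most 2.

By [28, Lemma 5.1.3], the kernel of $\rho(\sqrt\Delta-l)$ is
$$l^{1/2}e^{-il\operatorname{dist}(x,y)}a_l(x,y)+O(l^{-\infty}),$$
where $a_l$ is bounded in $C^\infty$ and supported where $\operatorname{dist}(x,y)\asymp r_0$. It therefore suffices to bound $\boldsymbol\chi$ composed with the operator whose kernel is
$$(ll')^{1/2}e^{-i(l\operatorname{dist}(x,y)+l'\operatorname{dist}(x,y'))}a_l(x,y)a_{l'}(x,y').$$

Localize $x$ near a point $x_0$, and give $y,y'$ polar coordinates $(r,\alpha)$, $(r',\alpha')$ about $x_0$. At $x_0$, the $x$-gradient of the phase is $le^{i\alpha}+l'e^{i\alpha'}$.

Where $|\sin(\alpha-\alpha')|\le\frac1{10}$, this gradient has length less than $0.2/h$ or more than $1.9/h$. So $\boldsymbol\chi$ reduces that part of the kernel to $O(h^\infty)$.

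Where $|\sin(\alpha-\alpha')|\ge\frac1{20}$, the mixed Hessian in $x$ and $(\alpha,\alpha')$ has determinant $\pm ll'\sin(\alpha-\alpha')$ at $x_0$. For each $(r,r')$, the $L^2$ bound for nondegenerate oscillatory integrals [28, Theorem 2.1.1] gives the norm $C(ll')^{1/2}h\le C$. Integrating in $(r,r')$ finishes the proof. □

Put $\mathbf Q=h^2\Delta-1$. For a linear map $\mathbf S:\mathcal E\to L^2$, let $\|\mathbf S\|_*=\|\mathbf S\|+h^{-1}\|\mathbf{QS}\|$. Suppose that the ranges of $\mathbf S$ and $\mathbf S'$ are microlocalized where $\big||\xi|-1\big|<\frac1{200}$. Summing Lemma 4.1 by Cauchy-Schwarz, with weights $(1+|l-1/h|)^2$, gives
$$\|\boldsymbol\chi\operatorname{diag}(\mathbf S\otimes\mathbf S')b\|\le\big(C\|\mathbf S\|_*\|\mathbf S'\|_*+O(h^\infty)\big)\|b\|.\tag{4}$$

### 4.2 Proof of Theorem 3.1

Let $\|b\|=1$. Elements $f\in\mathcal E$ are microlocalized on the unit cosphere bundle and satisfy $\|\mathbf Qf\|\le Ch^{1+c_0}\|f\|$. Choose normal coordinates at any point, and let $\rho_1,\rho_2$ be the covectors $(1,0)$ and $(0,1)$ at the origin.

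*Step 1: a local representation.* Near $\rho_1$, and modulo $O(h^\infty)$, the operator $\mathbf Q$ is an elliptic factor times $hD_{x_1}-\operatorname{Op}_h(a)$, where $a=a(x,\xi_2;h)$ has real principal part. Let $\tilde f$ be the result of applying to $f\in\mathcal E$ a cutoff with small support, equal to one near $\rho_1$. Then
$$(hD_{x_1}-\operatorname{Op}_h(a))\tilde f=r+r'.$$
Here $\|r\|\le Ch^{1+c_0}\|f\|$. The commutator term $r'$ has norm at most $Ch\|f\|$, and it is $O(h^\infty)$ microlocally near $(x,\xi_2)=0$.

Let $\mathbf T_1f$ be the semiclassical Fourier transform of $\tilde f(0,\cdot)$. By the energy estimate, $\mathbf T_1:\mathcal E\to L^2(\mathbb R)$ is uniformly bounded. Up to $O(h^\infty)$, the homogeneous solution with the same data at $x_1=0$ is $\mathbf E_1\mathbf T_1f$, where $\mathbf E_1$ is the WKB parametrix
$$\mathbf E_1u(x)=h^{-1/2}\int e^{i\phi_1(x,\alpha)/h}a_1(x,\alpha;h)u(\alpha)\,d\alpha .$$
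It satisfies $|d_x\phi_1|=1$ and $\phi_1(0,x_2,\alpha)=x_2\alpha$, with $a_1$ elliptic at the origin. It is bounded from $L^2(\mathbb R)$ to $L^2_{loc}$.

By Duhamel's formula, every cutoff $\mathbf B_1$ supported close enough to $\rho_1$ satisfies $\|\mathbf B_1(1-\mathbf E_1\mathbf T_1)\|\le Ch^{c_0}$ on $\mathcal E$. Now commute $\mathbf Q$ through $\mathbf B_1$, and apply the same bound to a slightly larger cutoff. This gives
$$\|\mathbf B_j(1-\mathbf E_j\mathbf T_j)\|_*\le Ch^{c_0}\tag{5}$$
for $j=1$. The case $j=2$ follows by exchanging the coordinates. Fix such cutoffs $\mathbf B_j$, equal to one near $\rho_j$, and put $u=(\mathbf T_1\otimes\mathbf T_2)b\in L^2(\mathbb R^2)$.

*Step 2: the diagonal.* Let $\mathbf C$ be a cutoff, elliptic at $\rho_1+\rho_2$ and supported very near it. Then $\mathbf C=\mathbf C\boldsymbol\chi+O(h^\infty)$.

The only ordered pairs of unit covectors with sum $\rho_1+\rho_2$ are $(\rho_1,\rho_2)$ and $(\rho_2,\rho_1)$. This is special to dimension two. By the wavefront calculus for restrictions and the symmetry of $b$,
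$$\mathbf C\operatorname{diag}b=2\,\mathbf C\operatorname{diag}(\mathbf B_1\otimes\mathbf B_2)b+O(h^\infty).$$
By (4) and (5), we may replace $\mathbf B_j$ by $\mathbf B_j\mathbf E_j\mathbf T_j$ at a cost $o(1)$. The same wavefront argument then removes the $\mathbf B_j$. Hence
$$\mathbf C\operatorname{diag}b=2\,\mathbf C\mathbf Ju+o(1),\qquad\mathbf J=\operatorname{diag}\circ(\mathbf E_1\otimes\mathbf E_2).$$

The kernel of $\mathbf J$ is $h^{-1}e^{i(\phi_1(x,\alpha_1)+\phi_2(x,\alpha_2))/h}a_1a_2$. Its mixed Hessian at the origin has columns $(0,1)$ and $(1,0)$. So $\mathbf J$ is an elliptic Fourier integral operator of order zero. Its canonical transformation sends the origin of $T^*\mathbb R^2$ to $\rho_1+\rho_2$.

By Egorov's theorem and elliptic inversion, there is a cutoff $\mathbf D$ on $\mathbb R$, equal to one near the origin of $T^*\mathbb R$, such that
$$\|(\mathbf D\otimes\mathbf D)u\|\le C\|\mathbf{CJ}u\|+o(1)\le C\|\boldsymbol\chi\operatorname{diag}b\|+o(1).$$

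*Step 3: from one point to the whole surface.* Choose cutoffs $\mathbf O_j$, elliptic at $\rho_j$, with supports so small that $\mathbf O_j\mathbf E_j=\mathbf O_j\mathbf E_j\mathbf D+O(h^\infty)$. By (5),
$$\|(\mathbf O_1\otimes\mathbf O_2)b\|\le C\|(\mathbf D\otimes\mathbf D)u\|+o(1).$$
By (3), each $\mathbf O_j$ is bounded below on $\mathcal E$. Their tensor product is therefore bounded below on $\mathcal E\otimes\mathcal E$. Thus $1\le C\|\boldsymbol\chi\operatorname{diag}b\|+o(1)$. □

## 5 A Gaussian Component of the Graph Laplacian

### 5.1 Comparison with the heat operator

Let $H_t$ be the heat kernel, $\mathbf H_t=e^{-t\Delta}$ and $\mathbf D_t=(1-\mathbf H_t)/t$. For a grid energy $E$ put $z=tE$, and define $\omega_E\asymp\omega$ by $e^{-t\omega_E^2}=1-z$. For $\eta\ge R$ let
$$\Lambda_\eta=|\mathbf D_t-E|+\eta .$$

Let $k(x,y)=1+t^{-1}e^{-c|x-y|^2/t}$. By the small time expansion of the heat kernel, the derivatives of order $p$ of $G_t$, $H_t$ and $H_{t/2}$ are $O(\omega^pk)$. For $p\le1$, those of $G_t-H_t$ are $O(t\omega^pk)$. We turn such bounds into operator bounds on $L^2$ and $L^\infty$ by Schur's test, without further comment.

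Put $h_x=H_{t/2}(x,\cdot)$. Hörmander's bound $\Pi_l(x,x)\le C(1+l)$ (see [28]), summed over $l$, gives
$$\sup_x\|\Lambda_\eta^{-1/2}h_x\|^2\lesssim1+\omega/\eta.\tag{6}$$

By [19, Theorem 2], w.o.p. there is a partition of $\mathcal M$ into sets $M_i$ of area $1/n$, with $M_i$ within distance $n^{-1/2}\log n$ of $x_i$. We identify vectors with functions constant on each $M_i$. This is an isometry for the norm $(\frac1n\sum f_i^2)^{1/2}$.

Call a configuration *nearby* if it is obtained by moving each sample point by at most $\omega^{-2-2\kappa}$. This distance is less than $n^{-1/2}$. Let $\mathbf A$ be the graph Laplacian of a nearby configuration. Extending $1-t\mathbf A$ by zero to $L^2(\mathcal M)$ and comparing kernels, we find
$$\|(1-t\mathbf A)-\mathbf H_t\|\lesssim\varepsilon.\tag{7}$$
By Weyl's law, for fixed $z'\in(0,1)$,
$$\#\{a:t\lambda_a(\mathbf A)\le z'\}=(1+o(1))\,\frac{\omega^2}{4\pi}\log\frac1{1-z'}.\tag{8}$$
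We need a finer localization of the eigenvectors than (7) provides.

**Lemma 5.1** *W.o.p. the following holds for all nearby configurations, all grid energies $E$ and all $R\le\eta\le c/t$. Every unit vector $\psi$ in $\mathbf P_\eta=1(|\mathbf A-E|\le\eta)$ satisfies*
$$\|\Lambda_\eta^{1/2}\psi\|^2\le C\eta,\qquad\|\psi\|_\infty^2\lesssim\omega+\eta .$$

PROOF: Let $\hat\mu$ be the empirical measure of the configuration. Put $\nu=\hat\mu-\mu$ and $q=\mathbf H_t\nu$. The partition gives $|q|+\omega^{-1}|\nabla q|\lesssim\varepsilon$. Define
$$\mathbf W=\frac1t\int h_x\otimes h_x\,\Big(d\nu-\frac q{1-z}\,d\mu\Big)(x).$$

We first claim that $\|\Lambda_R^{-1/2}\mathbf W\Lambda_R^{-1/2}\|\le\frac12$. For the sample itself, this operator is $t^{-1}$ times a combination of two centered averages of $n$ independent positive operators. By (6), each summand has norm $\lesssim\omega/R$, and its mean has norm at most $1/R$. Frequencies above $\omega\log n$ contribute negligibly. The matrix Bernstein inequality [29] therefore bounds the norm w.o.p. by
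$$\lesssim\frac1t\Big(\frac{\sqrt\omega}{R\sqrt n}+\frac\omega{Rn}\Big)\lesssim\omega^{-9\kappa}.$$
Passing to a nearby configuration changes $\mathbf W$ by $O(\omega^3\cdot\omega^{-2-2\kappa})=o(R)$. This proves the claim.

Put $u=\mathbf H_{t/2}(\psi\hat\mu)$, $v=\mathbf H_{t/2}u$ and $\Theta=\|\mathbf P_\eta\|_{2\to\infty}$. The vector $(\mathbf A-E)\psi$ lies in $\mathbf P_\eta$ and has norm at most $\eta$. Hence
$$(1-z+q(x_i))\psi_i=v(x_i)+r_i,\qquad\|r\|\le Ct\eta,\quad\|r\|_\infty\le Ct\eta\,\Theta.\tag{9}$$

By (1), $\varepsilon^2\le\omega^{-19\kappa}tR$, so terms quadratic in $\varepsilon$ are $O(t\eta)$. Thus, in $L^2$,
$$(1-z)\psi_i=\Big(1-\frac{q(x_i)}{1-z}\Big)v(x_i)+O(t\eta).$$
Multiply by $\hat\mu$ and apply $\mathbf H_{t/2}$. In the term containing $q$, replacing $\hat\mu$ by $\mu$ costs $\lesssim\varepsilon^2$. We obtain
$$(\mathbf D_t-E)u=\mathbf Wu+O(\eta).$$

Pair this with $\operatorname{sgn}(\mathbf D_t-E)u$ and use the claim. The result is $\|\Lambda_\eta^{1/2}u\|^2\le C\eta$, and the same bound follows for $v$. By (9), $\psi$ differs from $v/(1-z)$ by $O(t\eta)$ plus a term $\lesssim\varepsilon$. Since $\|\Lambda_\eta\|\le C/t$, the first assertion follows.

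By (6), $\|v\|_\infty^2\lesssim\omega+\eta$. Insert this into (9) and take the supremum over $\psi$. For small $c$ the term $Ct\eta\,\Theta$ can be absorbed, which gives $\Theta^2\lesssim\omega+\eta$. □

From now on $\mathbf P=\mathbf P_R$ and $\Lambda=\Lambda_R$. The lemma gives $\operatorname{rank}\mathbf P\lesssim\omega$. Together with (6), it also gives
$$\|\mathbf{SP}\|_{2\to\infty}\lesssim\omega^{1/2}\tag{10}$$
when $\mathbf S$ is the identity or a spectral projection of $\Delta$ onto frequencies below $2\omega_E$. For $b\in\mathbf P\otimes\mathbf P$ and any operators $\mathbf S,\mathbf S'$, Cauchy-Schwarz gives
$$\|\operatorname{diag}(\mathbf S\otimes\mathbf S')b\|\le\|\mathbf{SP}\|\,\|\mathbf S'\mathbf P\|_{2\to\infty}\|b\|.\tag{11}$$

### 5.2 Products of eigenvectors

**Lemma 5.2** *For symmetric $b\in\mathbf P\otimes\mathbf P$, we have $\|\chi(\sqrt\Delta/\omega_E)\operatorname{diag}b\|\ge c\|b\|$.*

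PROOF: Let $\|b\|=1$. Write $1=\mathbf S_0+\mathbf S_1+\mathbf S_2$, according to whether $|\sqrt\Delta-\omega_E|$ is at most $\omega^{-\kappa/2}$, between this and $\omega^{1-\kappa/2}$, or larger. Lemma 5.1 gives
$$\|(1-\mathbf S_0)\mathbf P\|\le C\omega^{-\kappa/4},\qquad\|\mathbf S_2\mathbf P\|\le C\omega^{-1/2-\kappa/4}.$$
So $(\mathbf S_0\otimes\mathbf S_0)b$ has norm $1-o(1)$, and Theorem 3.1 applies to it. By (10) and (11), the terms containing $\mathbf S_2$ contribute $o(1)$.

For the remaining terms, apply Lemma 4.1 to each pair of unit frequency bands, and use $\|(\Lambda^{1/2}\otimes\Lambda^{1/2})b\|\le CR$. The reciprocals of the minima of $\Lambda$ over the bands sum to $O(\omega^{-1+\kappa/2})$ on $\mathbf S_1$, and to $O(1/R)$ on $\mathbf S_0+\mathbf S_1$. By Cauchy-Schwarz these terms contribute at most
$$CR\,(\omega^{-1+\kappa/2}/R)^{1/2}=C\omega^{-\kappa/4}.\qquad\square$$

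**Lemma 5.3** *Let $\psi_1,\dots,\psi_{m_1}\in\mathbf P$ be orthonormal, with $m_1\le\omega^{3/4}$. Then $\rho=\sum\psi_a^2$ satisfies $\int\rho^2\lesssim m_1\omega^{39/40}$.*

PROOF: We use the $L^4$ case of the spectral cluster bound of Frank and Sabin [18]. It says that if $0\le\mathbf T\le\Pi_l$ has rank at most $m_1$, then the diagonal of its kernel has $L^2$ norm at most $Cl^{1/4}m_1^{3/4}$.

Let $\mathbf S$ project onto $|\sqrt\Delta-\omega_E|\le l_0:=\omega^{1/40}$. Define $\rho'$ and $\rho''$ like $\rho$, using $\mathbf S\psi_a$ and $(1-\mathbf S)\psi_a$ respectively. Then $\rho\le2\rho'+2\rho''$. Summing over the $O(l_0)$ bands in $\mathbf S$ gives
$$\int\rho'^2\le Cl_0^4\,\omega^{1/2}m_1^{3/2}\le Cm_1\omega^{39/40}.$$
Finally, $\|\rho''\|_\infty\lesssim\omega$ by (10), and $\int\rho''\le Cm_1/l_0$ by Lemma 5.1. □

### 5.3 Moving the sample

Partition $\mathcal M$ into cells $U$ of diameter at most $\ell=\omega^{-1-\kappa}$ and area $\asymp\ell^2$. On each cell choose an orthonormal frame $\Phi$, with uniformly bounded derivative. Let $y_i$ be independent with law $\mu$, and let $\xi_i$ be independent standard Gaussian vectors in $\mathbb R^2$. By Liouville's theorem, the points
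$$x_i=\exp_{y_i}(\ell\,\Phi(y_i)\xi_i)$$
are independent with law $\mu$.

W.o.p. each cell contains $n_U\asymp n\ell^2$ of the $y_i$. For $y_i\in U$ write
$$\xi_i=\xi_i^\perp+n_U^{-1/2}\zeta_U,\qquad\zeta_U=n_U^{-1/2}\sum_{y_j\in U}\xi_j .$$
Given $y$ and $\xi^\perp$, the vector $\zeta$ is standard Gaussian. We regard the sample as a function $x(\zeta)$. A unit change in $\zeta_U$ moves the points of that cell by $O(n^{-1/2})$.

Let $\theta=C_1\tau\omega^\kappa/\sigma$, with $C_1$ to be chosen. Write
$$\zeta=\sqrt{1-\theta^2}\,\zeta'+\theta\gamma,$$
where $\zeta'$ and $\gamma$ are independent standard Gaussian vectors. Let $\mathcal F$ be generated by $y,\xi^\perp,\zeta'$, and put
$$x^0=x\big(\sqrt{1-\theta^2}\,\zeta'\big),\qquad\mathbf A=\mathbf L(x^0).$$
The configuration $x(\zeta')$ is itself a uniform sample, and $x^0$ differs from it by $\lesssim\theta^2n^{-1/2}\le C\omega^{-2-6\kappa}$. So $x^0$ is nearby, and Sections 5.1 and 5.2 apply to $\mathbf A$. We now condition on $\mathcal F$.

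Let $\mathbf V=\sum_\alpha\gamma_\alpha\mathbf V_\alpha$ be the linear term in the Taylor expansion of $\mathbf L(x(\zeta))$ at $\gamma=0$.

**Proposition 5.4** *If $C_1$ is large enough, every symmetric operator $\mathbf B$ on $\mathbf P$ satisfies*
$$\operatorname{Var}\operatorname{tr}(\mathbf{BV})\ge2\tau^2\|\mathbf B\|_{HS}^2 .$$

PROOF: Let $b$ be the kernel of $\mathbf B$, normalized so that $\|b\|=1$. With $\mathbf B$ held fixed, the gradient of $\operatorname{tr}(\mathbf{BL})$ in the $i$th point is $\Xi_i/(tn)$, where
$$\Xi_i=\frac1n\sum_j\nabla_1G_t(x_i^0,x_j^0)\,(b_{ii}-2b_{ij}+b_{jj}).$$
We view $\Xi$ as an $\mathbb R^N$-valued function on $\mathcal M$.

By (10), $\|\operatorname{diag}b\|\lesssim\omega^{1/2}$ and $|b(x,y)|\lesssim\omega^{1/2}\|b(\cdot,y)\|$. Replacing the kernel in $\Xi$ by $\nabla_1H_t(x,y)$ therefore costs $\lesssim\varepsilon\omega^{3/2}$ in $L^2$, which is $o(\omega)$ by (1). Since $\int\nabla_1H_t(x,y)\,d\mu_y=0$, this gives
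$$\Xi=\nabla\mathbf H_t\operatorname{diag}b-2\operatorname{diag}(1\otimes\nabla\mathbf H_t)b+o(\omega).$$

Put $f=(1-z)^{-2}\operatorname{diag}(\mathbf H_t\otimes\mathbf H_t)b$. By (7), $\|(\mathbf H_t-(1-z))\mathbf P\|\lesssim\varepsilon$. So (11) and the symmetry of $b$ give
$$f=\operatorname{diag}b+o(1),\qquad2\operatorname{diag}(1\otimes\nabla\mathbf H_t)b=(1-z)\nabla f+o(\omega).$$
Therefore
$$\Xi=\nabla\Psi+o(\omega),\qquad\Psi=(\mathbf H_t-(1-z))f.$$
At frequencies between $1.3\,\omega_E$ and $1.5\,\omega_E$, the multiplier $\mathbf H_t-(1-z)$ has modulus at least $(1-z)-(1-z)^{1.69}\ge c$. Lemma 5.2 now yields $\|\nabla\Psi\|\ge c\omega$.

It remains to show that the motions of the cells detect this gradient. By the Leibniz rule and (11), $\|\Delta^pf\|\le C_p\omega^{2p+1}$ for every $p$. The part of $\Psi$ above frequency $\omega^{1+\kappa/2}$ is thus negligible, and
$$\|\nabla\Psi\|_{H^1}\le C\omega^{1+\kappa/2}\|\nabla\Psi\|.$$

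Let $\mathbf M$ average over each set $\bigcup_{y_i\in U}M_i$. These sets have area $\asymp\ell^2$ and lie in balls of radius $\lesssim\ell$, and the balls have overlap $\lesssim1$. The Poincaré inequality on the balls gives $\|\Xi-\mathbf M\Xi\|=o(\|\Xi\|)$.

The derivative of $x_i$ in $\zeta_U$ is $\ell n_U^{-1/2}J_i$. Here $J_i:\mathbb R^2\to T_{x_i^0}\mathcal M\subset\mathbb R^N$ is within $o(1)$ of a linear isometry that depends only on $U$. Consequently
$$\operatorname{Var}\operatorname{tr}(\mathbf{BV})=\frac{\theta^2\ell^2}{t^2n}\|\mathbf M(J^T\Xi)\|^2=(1+o(1))\frac{\theta^2\ell^2}{t^2n}\|\Xi\|^2\ge c\,\theta^2\omega^{-2\kappa}\sigma^2=c\,C_1^2\tau^2 .$$
The constant $c$ does not depend on $C_1$. □

### 5.4 Proof of Theorem 3.2

The count of eigenvalues of $\mathbf A$ follows from (8), and the rank of $\mathbf P$ was bounded above.

*Size of the perturbation.* Let $\mathbf N$ be the Taylor remainder, evaluated with each $\gamma_\alpha$ truncated to $[-\log n,\log n]$. Then w.o.p.
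$$\mathbf L=\mathbf A+\mathbf V+\mathbf N .$$
Let $\mathbf 1_\alpha$ be the indicator of the union of those $M_i$ for which $x_i^0$ is within $\omega^{-1}\log n$ of the cell moved by $\gamma_\alpha$. These sets have area $\prec t$ and overlap $\prec1$. Both $\mathbf V_\alpha$ and $\partial_\alpha\mathbf N$ are unchanged by multiplication with $\mathbf 1_\alpha$ on either side, up to negligible errors that we drop.

We have $\theta n^{-1/2}\prec\tau\omega^{-2}$, and each derivative of the kernel costs a factor $\omega$. Hence
$$\|\mathbf V_\alpha\|\prec\tau\omega,\qquad\|\mathbf N\|+\|\partial_\alpha\mathbf N\|\prec\tau^2.\tag{12}$$

Let $\Gamma=|\mathbf A-E|+R$. Lemma 5.1 gives
$$\|\mathbf 1_\alpha\mathbf P_\eta\|_{HS}^2\prec t(\omega+\eta)\qquad(R\le\eta\le c/t).\tag{13}$$
Sum over dyadic $\eta$, and use $\Gamma\ge c/t$ on the remaining spectrum. This gives $\|\mathbf 1_\alpha\Gamma^{-1/2}\|^2\prec\omega^{-2}$. It follows that
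$$\Big\|\sum_\alpha(\Gamma^{-1/2}\mathbf V_\alpha\Gamma^{-1/2})^2\Big\|\prec\tau^2\,\Big\|\Gamma^{-1/2}\sum_\alpha\mathbf 1_\alpha\Gamma^{-1/2}\Big\|\prec\frac{\tau^2}\omega .$$
The tail bound for matrix Gaussian series [29] then gives, w.o.p. and in every fixed moment,
$$\beta:=\|\Gamma^{-1/2}\mathbf V\Gamma^{-1/2}\|+\|\Gamma^{-1/2}\mathbf N\Gamma^{-1/2}\|\prec\tau\omega^{-1/2}.\tag{14}$$

Let $\mathbf G$ be the inverse of $\mathbf A-E$ on $\mathbf P^\perp$, extended by zero. Define
$$\mathbf Y=\mathbf P(\mathbf N-\mathbf{VGV})\mathbf P,\qquad\mathbf Y'=\mathbf Y-\mathbb E\mathbf Y,\qquad\mathbf X_E=\mathbf{PAP}+\mathbf{PVP}+\mathbb E\mathbf Y.$$
By (12) and (14), $\|\mathbf Y\|+\|\mathbb E\mathbf Y\|\prec\tau^2$ and $\|\mathbf{PVP}\|\prec\omega^{1/2}$.

*Proof of (a).* A GOE matrix satisfies $\operatorname{Var}\operatorname{tr}(\mathbf{BZ})=2\|\mathbf B\|_{HS}^2$. By Proposition 5.4, the covariance of the Gaussian matrix $\mathbf{PVP}$ dominates that of $\tau\mathbf Z$. So $\mathbf{PVP}$ is distributed as $\tau\mathbf Z$ plus an independent Gaussian matrix.

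*Proof of (b).* Let $|e|\le\omega^{2/3}$. On $\mathbf P^\perp$, the eigenvalues of $\Gamma^{-1/2}(\mathbf A-E)\Gamma^{-1/2}$ have modulus at least $\frac12$. By (14), the $\mathbf P^\perp$ block of $\mathbf L-E-e$ is therefore invertible, with the same inertia as that block of $\mathbf A-E$. A Neumann series shows that the Schur complement on $\mathbf P$ is
$$\mathbf X_E+\mathbf Y'-E-e+O\Big(R\beta^2\big(\beta+|e|/R\big)+\beta\|\mathbf N\|\Big).$$
The error is $\prec\tau^2\omega^{-1/3}$. Counting negative eigenvalues by Sylvester's law, we get
$$|\hat\lambda_a-\lambda_a(\mathbf X_E+\mathbf Y')|\prec\tau^2\omega^{-1/3}\tag{15}$$
whenever either eigenvalue is within $\frac12\omega^{2/3}$ of $E$. Since $\|\mathbf Y'\|\prec\tau^2$, part (b) follows.

*Proof of (c).* Let $\mathbf P_1=1(|\mathbf A-E|\le d_1)$. We claim that
$$\mathbb E\|\mathbf P_1\mathbf Y'\mathbf P_1\|_{HS}^2\prec\tau^4m_1\omega^{-1/40}.\tag{16}$$
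Put $p_\alpha=\|\mathbf 1_\alpha\mathbf P_1\|_{HS}^2$. By Cauchy-Schwarz and Lemma 5.3,
$$\sum_\alpha p_\alpha^2\prec t\,m_1\omega^{39/40}.$$

By the Gaussian Poincaré inequality, the contribution of $\mathbf N$ to (16) is $\prec\tau^4\sum p_\alpha^2$. The contribution of $\mathbf{VGV}$ is at most a constant times
$$\sum_{\alpha,\alpha'}\|\mathbf P_1\mathbf V_\alpha\mathbf G\mathbf V_{\alpha'}\mathbf P_1\|_{HS}^2 .$$
Split $\mathbf G=\mathbf G'+\mathbf G''$, where $\mathbf G'=\mathbf G\mathbf P_{c/t}$.

Summing (13) over dyadic $\eta$ gives $\|\mathbf 1_\alpha\mathbf G'\|_{HS}^2\prec\omega^{-3}$. By Schur's test, $\mathbf G'$ contributes
$$\prec\tau^4\omega^4\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}\|\mathbf 1_\alpha\mathbf G'\mathbf 1_{\alpha'}\|_{HS}^2\prec\tau^4\omega\sum_\alpha p_\alpha^2\prec\tau^4m_1\omega^{-1/40}.$$
Next, $\|\mathbf G''\|\le Ct$ and $\|\mathbf P_1\mathbf 1_\alpha\|^2\prec\omega^{-1}$. Summing first in $\alpha$, we see that $\mathbf G''$ contributes
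$$\prec\tau^2\omega\sum_{\alpha'}\|\mathbf G''\mathbf V_{\alpha'}\mathbf P_1\|_{HS}^2\prec\tau^4m_1/\omega .$$
This proves (16).

For $r\in[0,1]$, the operator $\mathbf X_E+r\mathbf Y'$ is within $d$ of $\mathbf{PAP}$. Let $\psi$ be a unit eigenvector of it, with eigenvalue within $3d$ of $E$. Then $\|(1-\mathbf P_1)\psi\|\le4d/d_1=4\omega^{-0.01}$, so
$$|\langle\psi,\mathbf Y'\psi\rangle-\langle\psi,\mathbf P_1\mathbf Y'\mathbf P_1\psi\rangle|\prec\tau^2\omega^{-0.01}.$$
The derivative of the eigenvalue in $r$ is $\langle\psi,\mathbf Y'\psi\rangle$. Integrate in $r$ and use (15). For the indices with $|\hat\lambda_a-E|\le2d$ we obtain
$$|\hat\lambda_a-\lambda_a(\mathbf X_E)|\le e_a+o(\tau^2\omega^{-0.005}),\qquad\sum_ae_a^2\le\|\mathbf P_1\mathbf Y'\mathbf P_1\|_{HS}^2 .$$
Part (c) now follows from (16) and Markov's inequality. □

## 6 Gaps of a Matrix with a Gaussian Component

In this section the letters $x$ and $y$ denote ordered vectors of eigenvalues.

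**Lemma 6.1** *There is $\delta\in(0,\frac1{10})$ with the following property. Take a GOE matrix of size $3K^3$ and an index $K^3<a\le2K^3$. With probability at least $1-C/K$, the block at $a$ is $10\delta$-good and has spacing $(1+o(1))c_aK^{-3/2}$. The numbers $c_a$ are deterministic and lie between two positive constants.*

PROOF: The statement about the spacing follows from the rigidity of bulk GOE eigenvalues [17].

The negative logarithm of the eigenvalue density is strictly convex on the set of ordered vectors. Its Hessian in a direction $u$ is at least $\sum_b(u_{b+1}-u_b)^2/g_b^2$. For a function $f$ of the gaps, the Brascamp-Lieb inequality [8] therefore gives
$$\operatorname{Var}f\le\mathbb E\sum_b\Big(g_b\frac{\partial f}{\partial g_b}\Big)^2 .$$
Hence $\operatorname{Var}F_K\le C/K$, while $\mathbb EF_K\to\bar F$ by the limit recalled in Section 2. The same reasoning applies to the block average of a smoothed indicator of small gaps.

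So for each $\delta_1>0$ there is $\delta_2>0$ such that, with probability at least $1-C/K$, we have $|F_K(g)-\bar F|\le\delta_1$ and at most $\delta_1K$ gaps of the block are smaller than $\delta_2\|g\|_1/K$.

Suppose that $\|g^*-g\|_1\le10\delta\|g\|_1$. Then at most $10\sqrt\delta K$ gaps change by more than $\sqrt\delta\|g\|_1/K$. Hence
$$|F_K(g^*)-F_K(g)|\le C(\delta_1+\sqrt\delta/\delta_2).$$
Choose first $\delta_1$ and then $\delta$ small. □

PROOF: [Theorem 3.3] By scaling we may take $\tau=1$.

*Step 1: the deformation exerts a monotone force.* The ordered eigenvalues of $\mathbf X'+\mathbf Z$ have density
$$\pi(x)\propto\prod_{a<b}(x_b-x_a)\,e^{-|x|^2/4+\varphi(x)},\qquad\varphi(x)=\log\int_{O(m)}e^{\frac12\sum_ax_a\langle o_a,\mathbf X'o_a\rangle}\,do,$$
where the $o_a$ are the columns of $o$. The function $\varphi$ is symmetric and convex, with bounded first and second derivatives.

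Put $w_a=2\partial_a\varphi$. Symmetry and convexity imply $w_1\le\dots\le w_m$ on ordered vectors. Also, $w_a$ is the conditional mean of $\langle\psi_a,\mathbf X'\psi_a\rangle$ given $x$, where $\psi_a$ is the $a$th eigenvector. Thus $\mathbb E|w_a-x_a|\le\mathbb E\|\mathbf Z\|\le C\sqrt m$. With Weyl's inequality this gives
$$\mathbb E\operatorname*{osc}_Iw\le\operatorname*{osc}_I\lambda(\mathbf X')+C\sqrt m.\tag{17}$$

The integral of $\sum_{i>a}\partial_i\pi$ is zero, because $\pi$ vanishes where $x_a=x_{a+1}$. Therefore
$$\mathbb E\frac1{x_{a+1}-x_a}\le\mathbb E\sum_{j\le a<i}\frac1{x_i-x_j}=\frac12\sum_{i>a}\mathbb E(x_i-w_i)\le Cm^{3/2}.$$
This is the last assertion of the theorem.

*Step 2: a coupling.* Fix an interval $J\subset I$ of $3K^3$ indices and a number $s'>0$. Put $q=s'K^{3/2}$. Consider the following diffusions in a time variable $r$, driven by the same Brownian motions:
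$$dx_a=\sqrt2\,dB_a+\Big(\sum_{b\ne a}\frac1{x_a-x_b}-\frac{x_a}2+\frac{w_a(x)}2\Big)dr\qquad(1\le a\le m),$$
$$dy_a=\sqrt2\,dB_a+\Big(\sum_{b\in J\setminus\{a\}}\frac1{y_a-y_b}-\frac{y_a}{2q^2}\Big)dr\qquad(a\in J).$$
They exist for all time and have no collisions. This is standard for Dyson's equation [1, Section 4.3], and the bounded drift $w$ is added by Girsanov's theorem. Start each from its invariant law. At every time, $x$ then has law $\pi$, and $y$ is distributed as $q$ times a GOE spectrum.

For $a\in J$, the difference $u_a=x_a-y_a$ is continuously differentiable, and
$$\dot u_a=\sum_{b\in J\setminus\{a\}}k_{ab}(u_b-u_a)+W_a,\qquad k_{ab}=\frac1{(x_a-x_b)(y_a-y_b)},$$
$$W_a=\sum_{b\notin J}\frac1{x_a-x_b}-\frac{x_a}2+\frac{w_a}2+\frac{y_a}{2q^2}.$$
The first two terms of $W_a$ decrease with $a$, and the last two increase. Hence
$$\mathbb E\sum_a(W_{a+1}-W_a)^+\le\frac12\mathbb E\operatorname*{osc}_Jw+\frac C{s'}.\tag{18}$$

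*Step 3: annihilation of discrepancies.* Let $f_a=u_{a+1}-u_a$ be the difference between corresponding gaps. Then
$$\dot f_a=\sum_bc_{ab}f_b+W_{a+1}-W_a,$$
where the $b$th column of $c$ is found by substituting $u_i=1_{i>b}$. With $j$ ranging over $J$,
$$c_{ab}=\sum_{j>b}(k_{a+1,j}-k_{aj})\quad(a<b),\qquad c_{ab}=\sum_{j\le b}(k_{aj}-k_{a+1,j})\quad(a>b).$$
All the summands are nonnegative. Each column sum telescopes:
$$\sum_ac_{ab}=-\sum_{j\le b}k_{\max J,\,j}-\sum_{j>b}k_{\min J,\,j}\le0 .$$
So at almost every time
$$\frac d{dr}\sum_af_a^+\le-\mathcal D+\sum_a(W_{a+1}-W_a)^+,\qquad\mathcal D=\sum_{f_a\le0<f_b}c_{ab}f_b.\tag{19}$$

Consider a block inside $J$. Let $S$ and $S'$ be the sums of its gaps for $x$ and for $y$, and let $f^\pm$ be the sum of the $f_a^\pm$ over the block. For distinct $a,b$ in the block, keep only the term $j=b+1$ (if $a<b$) or $j=b$ (if $a>b$). This gives
$$c_{ab}\ge\frac{y_{a+1}-y_a}{\max(S,S')^3}\ge\frac{f_a^-}{\max(S,S')^3}.$$
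Each pair $(a,b)$ belongs to at most $K$ blocks, so
$$K\mathcal D\ge\sum_{\text{blocks}}\frac{f^+f^-}{\max(S,S')^3}.\tag{20}$$

*Step 4: counting.* Call a block *bad* if it starts in the middle third of $J$, and if for $x$ it has spacing in $[s/2,4s]$ and is not $\delta$-good. Call it *matched* if also $|c_aKs'-S|\le\delta S$, with $c_a$ from Lemma 6.1. There is a set of $O(1)$ values $s'\asymp s$ such that every bad block is matched for one of them.

Take a matched bad block for which $y$ satisfies the conclusion of Lemma 6.1. Then $|f^+-f^-|=|S-S'|\le2\delta S$.

We claim that $\min(f^+,f^-)>\delta S$. Otherwise the two gap vectors would be within $4\delta S$ of each other in $\ell^1$. Every vector within $\delta S$ of the $x$-block would then be within $5\delta S\le10\delta S'$ of the $y$-block. The $x$-block would thus be $\delta$-good, a contradiction.

Each such block therefore contributes at least $c/(Ks)$ to the right side of (20). Take expectations in (19), average over $r\in[0,T]$, and let $T\to\infty$. By (18) and the stationarity of the two marginals, the expected number of bad blocks is at most
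$$CK^2s\Big(\mathbb E\operatorname*{osc}_Jw+\frac1s\Big)+\frac{CK^3}K .$$

Finally, choose at most $|I|/K^3$ intervals $J$ whose middle thirds tile $I$, apart from $O(K^3)$ indices at its ends. Since $w$ is monotone, their oscillations add up to at most $3\operatorname{osc}_Iw$. Summing over $J$ and using (17) gives (2). □

## 7 Main Theorem

PROOF: [Theorem 2.1] It suffices to treat bounded $F$ that are Lipschitz in logarithmic coordinates. Fix $\delta_0>0$ and put $K=\lceil\omega^{\kappa/3}\rceil$. By (8), w.o.p. $|\mathcal I_n|\asymp\omega^2$. There are $O(\omega^{1.49})$ grid energies, and each $\hat\lambda_a$ with $a\in\mathcal I_n$ is within $d$ of one of them.

*The range of spacings.* Apply Theorem 3.2 with $\tau=\omega^{-10}$. By the last assertion of Theorem 3.3, the probability that some $\mathbf X_E$ has a gap below $2\omega^{-17}$ is
$$\prec\omega^{1.49}\cdot\omega\cdot\omega^{3/2}\cdot\omega^{-7},$$
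which tends to zero. By part (b) of Theorem 3.2, with probability tending to one, $g_a\ge\omega^{-17}$ for all $a\in\mathcal I_n$.

The spacings of the blocks contained in $\mathcal I_n$ sum to at most $1/t$. So only $O(\omega^{2-\kappa})$ indices $a\in\mathcal I_n$ start a block with spacing above $\omega^\kappa$.

Fix a power of two $s$ with $\frac12\omega^{-17}\le s\le\omega^\kappa$. Call $a\in\mathcal I_n$ *exceptional* if its block has spacing in $[s,2s)$ and $|F_K-\bar F|>\delta_0$. We shall show that
$$\mathbb E\,\#\{\text{exceptional }a\}\le C\omega^{2-\kappa/3}.\tag{21}$$

Assign each $a$ to a grid energy within $d$ of $\hat\lambda_a$. Call $E$ *heavy* if $\mathbf L$ has more than $\omega^{3/4}$ eigenvalues within $2d_1$ of $E$, and *light* otherwise. These notions depend only on the sample, so we may use a different value of $\tau$ for each kind.

In both cases we apply Theorem 3.3 to $\mathbf X_E$, conditionally on $\mathcal F$ and $\mathbf X'$, with
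$$I=I_E=\{a:|\lambda_a(\mathbf A)-E|\le3d\}.$$
By parts (a) and (b) of Theorem 3.2, w.o.p. $I_E$ contains the indices of all exceptional blocks assigned to $E$. By part (a), the expectation of (2) given $\mathcal F$ is at most
$$C\Big(\frac{K^2sd}{\tau^2}+\frac{|I_E|}K+K^3\Big).\tag{22}$$
Summed over all $E$, the last two terms give $O(\omega^2/K)$.

Suppose that all $K+1$ eigenvalues of an exceptional block are within $o(s)$ of those of $\mathbf X_E$. The corresponding block of $\mathbf X_E$ then has spacing in $[s/2,4s]$ and is not $\delta$-good. So it is counted by (22).

*Light energies.* Take $\tau^2=s\omega^\kappa$. The first term of (22) sums to $O(K^2\omega^{2-\kappa})=O(\omega^{2-\kappa/3})$.

By parts (a) and (b), w.o.p. every light $E$ has $m_1\le\omega^{3/4}$. So part (c) applies, and its tolerance $\tau^2\omega^{-0.005}$ is $o(s)$. We have $\sum_Em_1\le C\omega^{2.01}$. The expected number of blocks containing an index that exceeds the tolerance is therefore $\prec K\omega^{1.995}$.

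*Heavy energies.* Take $\tau^2=s\omega^{-0.01}$. By part (b), all the relevant eigenvalues are within $o(s)$ of those of $\mathbf X_E$.

W.o.p. each heavy $E$ has more than $\omega^{3/4}$ eigenvalues of $\mathbf A$ within distance $3d_1$. This condition is $\mathcal F$-measurable, and at most $C\omega^{2.01-0.75}$ grid energies satisfy it. Over those energies, the first term of (22) sums to $O(K^2\omega^{1.78})$.

For small $\kappa$ these bounds prove (21).

*Conclusion.* There are $O(\log n)$ values of $s$. So with probability tending to one, all but $o(\omega^2)$ indices $a\in\mathcal I_n$ start a block with $|F_K-\bar F|\le\delta_0$. The average of $F_K$ over $\mathcal I_n$ differs from the average in the theorem by $O(K/\omega^2)$. Since $\delta_0$ is arbitrary, the theorem follows for $z_0>0$.

By (8), the eigenvalues below $z_0/t$ form a fraction $O(z_0)$ of the total. Letting $z_0\to0$ gives the remaining case. □

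**A Note on the Bandwidth:** The following interpretation is heuristic. Sampling couples two eigenfunctions by a matrix element of size $\sigma=1/(t\sqrt n)$. For $t\gg n^{-1/2}$ this is smaller than the mean gap. The statistics should then be those of a deterministic operator, which leads back to the conjecture of [5]. For $t\ll n^{-2/3}$ the eigenvectors spread over more than a unit interval of frequencies, and (3) no longer helps. We have not proved that either endpoint is sharp, and we expect the lower one to be a limitation of the method.

## 8 Conclusions

On Anosov surfaces, and for the bandwidths of Theorem 2.1, the spectrum of the graph Laplacian behaves differently on two scales. Its counting function follows that of the surface, by (8). The ratios of its consecutive gaps follow the GOE, whatever the fine structure of the Laplace-Beltrami spectrum may be. In particular, level repulsion observed throughout this part of the spectrum of a point cloud is not evidence of level repulsion in the spectrum of the manifold.

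The Anosov hypothesis was used only through (3), and Theorem 3.3 involves no geometry at all. The round sphere and flat tori are not covered, because (3) fails for them. In dimension three and higher, a covector is a sum of two unit covectors in a continuum of ways, so the proof of Theorem 3.1 does not carry over. Extending the result to these settings, and finding the limiting law of the eigenvectors, remain open.

## References

[1] G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] E. Bae, W. Polonik, *First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds*, arXiv:2611.13623.

[3] R. Bauerschmidt, J. Huang, A. Knowles, H.-T. Yau, *Bulk eigenvalue statistics for random regular graphs*, Ann. Probab. 45, 2017.

[4] M. Belkin, P. Niyogi, *Convergence of Laplacian Eigenmaps*, preprint, 2008.

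[5] O. Bohigas, M.-J. Giannoni, C. Schmit, *Characterization of chaotic quantum spectra and universality of level fluctuation laws*, Phys. Rev. Lett. 52, 1984.

[6] C. Bordenave, *Eigenvalues of Euclidean random matrices*, Random Structures Algorithms 33, 2008.

[7] P. Bourgade, L. Erdős, H.-T. Yau, J. Yin, *Fixed energy universality for generalized Wigner matrices*, Comm. Pure Appl. Math. 69, 2016.

[8] H. J. Brascamp, E. H. Lieb, *On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems*, J. Funct. Anal. 22, 1976.

[9] N. Burq, P. Gérard, N. Tzvetkov, *Bilinear eigenfunction estimates and the nonlinear Schrödinger equation on surfaces*, Invent. Math. 159, 2005.

[10] J. Calder, N. García Trillos, *Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs*, arXiv:1910.13476.

[11] C. P. Dettmann, O. Georgiou, G. Knight, *Spectral statistics of random geometric graphs*, Europhys. Lett. 118, 2017.

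[12] V. Divol, *Spectral stability of empirical metric-measure Laplacians*, arXiv:2608.23150.

[13] V. Donnay, C. Pugh, *Anosov geodesic flows for embedded surfaces*, Astérisque 287, 2003.

[14] S. Dyatlov, L. Jin, S. Nonnenmacher, *Control of eigenfunctions on surfaces of variable curvature*, J. Amer. Math. Soc. 35, 2022.

[15] L. Erdős, B. Schlein, H.-T. Yau, *Universality of random matrices and local relaxation flow*, Invent. Math. 185, 2011.

[16] L. Erdős, H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, J. Eur. Math. Soc. 17, 2015.

[17] L. Erdős, H.-T. Yau, J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. 229, 2012.

[18] R. L. Frank, J. Sabin, *Spectral cluster bounds for orthonormal systems and oscillatory integral operators in Schatten spaces*, Adv. Math. 317, 2017.

[19] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev, *Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace-Beltrami operator*, Found. Comput. Math. 20, 2020.

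[20] N. García Trillos, C. Li, R. Venkatraman, *Minimax rates for the estimation of eigenpairs of weighted Laplace-Beltrami operators on manifolds*, arXiv:2506.00171.

[21] K. Johansson, *Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices*, Comm. Math. Phys. 215, 2001.

[22] B. Landon, H.-T. Yau, *Convergence of local statistics of Dyson Brownian motion*, Comm. Math. Phys. 355, 2017.

[23] C. Li, N. García Trillos, H. Li, L. Suchan, *Central limit theorems for the eigenvalues of graph Laplacians on data clouds*, preprint, 2025.

[24] T. M. Liggett, *Coupling the simple exclusion process*, Ann. Probab. 4, 1976.

[25] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier, 2004.

[26] M. Mézard, G. Parisi, A. Zee, *Spectra of Euclidean random matrices*, Nuclear Phys. B 559, 1999.

[27] Z. Rudnick, *GOE statistics on the moduli space of surfaces of large genus*, Geom. Funct. Anal. 33, 2023.

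[28] C. D. Sogge, *Fourier Integrals in Classical Analysis*, Cambridge University Press, 1993.

[29] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 2012.

[30] L.-C. Tsai, *Infinite dimensional stochastic differential equations for Dyson's model*, Probab. Theory Related Fields 166, 2016.

[31] M. Wahl, *A kernel-based analysis of Laplacian Eigenmaps*, arXiv:2402.16481.

[32] H.-T. Yau, J. Yin, *Delocalization of one-dimensional random band matrices*, preprint, 2025.

[33] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
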